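\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Loss}{\mathcal{L}_n}
\newcommand{\En}{\mathcal{E}}
\newcommand{\bstar}{\beta^*}
\newcommand{\bmin}{\beta^*_{\min}}
\newcommand{\bhat}{\widehat{\beta}}
\newcommand{\bor}{\widehat{\beta}^{\mathcal{O}}}
\newcommand{\Gam}{\widehat{\Gamma}}
\newcommand{\nb}{\bar{n}}
\newcommand{\rb}{\bar{\rho}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\begin{center}
{\bf\LARGE Certifying global optimality in sparse regression:\\[4pt]
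Below the quadratic barrier, without incoherence}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a $k$-sparse linear model, least squares with a SCAD, MCP or $\ell_0$ penalty can be minimized in polynomial time from about $k\log p$ samples. The proof that the output is a global minimum rests on restricted eigenvalue conditions, and the known efficient tests of those conditions need about $k^2$ samples. We study algorithms that may abstain but must never return a wrong minimizer. For well-conditioned sub-Gaussian designs with unknown covariance, we give such an algorithm that runs in polynomial time and needs no incoherence. Suppose that the nonzero coefficients have comparable size, the regularization parameter is a small multiple of that size, the signal-to-noise ratio is at least constant, and the side constraint is loose by a constant factor of at least two. Then $O(k^{3/2}\log p)$ samples suffice under a box or Euclidean side constraint, and $O(k^{5/3}\log p)$ suffice under an $\ell_1$ constraint. Assuming the planted biclique conjecture, the exponent $3/2$ cannot be improved, even for standard Gaussian designs with $p\ge 3k^2$. Under the same conjecture, this exponent also governs box-constrained best subset selection at the minimal signal strength, while certifying restricted strong convexity requires the exponent $2$. For general radii and noise levels we give two sufficient conditions for certification. We match both, including the exponent $5/3$, by lower bounds against low-degree polynomials.
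\end{abstract}

\section{Introduction}

Nonconvex penalties such as the SCAD~\cite{FanLi01} and the MCP~\cite{Zha10} remove the shrinkage bias of the Lasso. The resulting programs are strongly NP-hard in the worst case~\cite{CheEtal17}, but they behave well on random data. Their global minimizer is the least squares fit on the true support~\cite{ZhaZha12}, and several efficient algorithms reach this fit~\cite{Zha13,FanEtal14,WanEtal14}. Loh and Wainwright~\cite{LohWai17} showed that, once a norm constraint is added, it is even the only stationary point. These results hold with $n\succsim k\log p$ samples, where $k$ is the sparsity and $p$ the dimension, and they avoid the incoherence condition needed by the Lasso.

One advantage of convexity has not been recovered. A convex solver ends with a dual solution, which proves that its answer is optimal for the data at hand. A nonconvex solver ends with a point that is optimal \emph{provided} the design satisfies restricted strong convexity (RSC) or a similar condition, which the user has not checked. Mixed integer methods~\cite{BerEtal16,LiuEtal16} do produce a proof, but they often find the optimum long before they can prove it. Loh and Wainwright~\cite{LohWai17} close their paper by asking for a way to compute the RSC constants from the data. Conditions of this kind are NP-hard to check~\cite{DobFan16}, and their tractable relaxations stop working near $n=k^2$~\cite{JudNem11,AspGha11}. So there is a gap between the $k\log p$ samples needed to find the optimum and the $k^2\log p$ samples with which these tools can verify it.

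We show that the sample size needed for verification can lie strictly between the two. To rule out a competitor, it is not necessary to certify curvature in every sparse direction. A competitor saves penalty only by moving the $k$ selected coordinates, and curvature in those \emph{known} coordinates can be certified with a much smaller tolerance. The table summarizes the outcome up to logarithmic and arbitrarily small polynomial factors. It refers to the setting of Corollary~\ref{CorFlat}: comparable coefficients, a regularization parameter of their order, a signal-to-noise ratio bounded below, and an $\ell_q$ side constraint that is loose by a constant factor. The lower bounds take $p$ to be a large enough polynomial in $k$.

\begin{center}
\begin{tabular}{lcl}
\hline
Polynomial-time task & Samples & Matching lower bound\\
\hline
Find the global minimizer (known) & $k$ & \\
Certify it, $2\le q\le\infty$ & $k^{3/2}$ & from planted biclique (Theorem~\ref{ThmBiclique})\\
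Certify it, $q=1$ & $k^{5/3}$ & low-degree polynomials (Theorem~\ref{ThmLowDeg})\\
Certify RSC at sparsity $k$ & $k^{2}$ & from planted biclique (Theorem~\ref{ThmRSC})\\
\hline
\end{tabular}
\end{center}

Theorem~\ref{ThmUpper} gives the upper bound for every $q$, radius and noise level, and Theorem~\ref{ThmLowDeg} matches both of its conditions in the low-degree model. Theorem~\ref{ThmBiclique} applies to every exact solver, including branch and bound. Under the planted biclique conjecture, such a solver needs superpolynomial time on typical Gaussian instances with $k\log p\precsim n\le k^{3/2-\eta}$, although a few rounds of the reweighted Lasso find the optimum of those instances. Theorem~\ref{ThmRSC} answers the question of Loh and Wainwright in the negative, under the same conjecture, if the computed constants are required to be valid for every design.

Algorithms that are never wrong and rarely abstain were named \emph{probably certifiably correct} by Bandeira~\cite{Ban16}. The closest positive result that we know is due to Pilanci, Wainwright and El Ghaoui~\cite{PilEtal15}. They show that a Boolean relaxation of ridge-penalized subset selection is exact with order $k\log p$ samples, for isotropic Gaussian designs and comparable coefficients. The ridge term is essential to that relaxation and changes the program being certified. The closest negative results concern properties of the design alone. Wang, Berthet and Plan~\cite{WanBerPla16} reduce a planted subgraph problem to certification of restricted isometry by violating the \emph{upper} isometry bound, which has no bearing on RSC. Ding, Kunisky, Wein and Bandeira~\cite{DinEtal21} give low-degree evidence by planting a sparse vector near the kernel. Both papers arrive at $n\approx k^2$. To our knowledge, the intermediate exponents are new.

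Several of our tools are borrowed. The certificate perturbs a Gram matrix entrywise, as in the dual of the semidefinite relaxation for sparse principal components~\cite{BerRig13}. Its analysis uses the decorrelated covariates familiar from the debiased Lasso~\cite{GeeEtal14}. The reduction turns signs into Gaussians as in~\cite{WanBerPla16}, and spreads a planted set by a blockwise rotation, an idea of Brennan and Bresler~\cite{BreBre20}. The low-degree bound follows the quiet planting method of Bandeira, Kunisky and Wein~\cite{BanKunWei20}.

Section~\ref{SecSetup} defines the programs and describes the certificate. Section~\ref{SecMain} states the main results and their consequences, and Section~\ref{SecDisc} lists what remains open. All proofs are in the appendices.

\paragraph{Notation:} We write $f\precsim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if also $g\precsim f$. Unless stated otherwise, constants depend only on the quantities $M,\gamma,\gamma_0$ introduced below. For a matrix, $\op{\cdot}$ is the spectral norm and $\|\cdot\|_{\max}$ is the largest absolute entry. For an index set $S$, the vector $\one_S$ is its indicator, $I_S$ is the diagonal matrix with diagonal $\one_S$, and $X_S$ holds the corresponding columns of $X$. We set $1/\infty=0$ and
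\[
\nb:=\frac{n}{\log p}.
\]

\section{Problem formulation}
\label{SecSetup}

We first describe the estimators and the statistical model. We then define certification and present the certificate.

\subsection{Regularized least squares}

Given $X\in\real^{n\times p}$ and $y\in\real^n$, let $\Loss(\beta):=\frac{1}{2n}\|y-X\beta\|_2^2$ and $\Gam:=X^TX/n$. For $q\in[1,\infty]$ and $R\in(0,\infty)$, consider
\begin{equation}
\label{EqnProg}
\min_{\|\beta\|_q\le R}\;F(\beta),\qquad F(\beta):=\Loss(\beta)+\sum_{j=1}^p\rho_\lambda(\beta_j).
\end{equation}
The case $q=1$ is the program studied in~\cite{LohWai17}. The case $q=\infty$ is the ``big-$M$'' constraint of mixed integer formulations.

\subsection{Class of regularizers}

We assume throughout that $\lambda>0$, that $\rho_\lambda(0)=0$, and that for fixed constants $\gamma,\gamma_0>0$,
\begin{equation}
\label{EqnSat}
\rb\cdot\min\Big\{1,\frac{|t|}{\gamma\lambda}\Big\}\;\le\;\rho_\lambda(t)\;\le\;\rb,\qquad\text{where }\rb:=\gamma_0\lambda^2 .
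\end{equation}
An even penalty that is concave on $[0,\infty)$ and equals $\rb$ beyond $\gamma\lambda$ satisfies~\eqref{EqnSat}. This covers the SCAD ($\gamma_0=\frac{\gamma+1}{2}$), the MCP ($\gamma_0=\frac\gamma2$) and the capped $\ell_1$-penalty. It also covers the $\ell_0$-penalty $\lambda^2\cdot 1\{t\ne0\}$, with $\gamma=\gamma_0=1$. No bound on the concavity is needed.

\subsection{Statistical model}

Let $y=X\bstar+\epsilon$, where $S:=\supp(\bstar)$ has size $1\le k<p$ and $p\ge3$. Put $\bmin:=\min_{j\in S}|\bstar_j|$. The \emph{oracle estimator} $\bor$ is the least squares fit supported on $S$.

\begin{assumption}
\label{AsModel}
The rows $x_i$ of $X$ are i.i.d.\ and centered. Their covariance $\Sigma$ has eigenvalues in $[1/M,M]$, and $\|\ip{x_i}{a}\|_{\psi_2}\le M\|a\|_2$ for all $a\in\real^p$. The errors $\epsilon_i$ are independent of each other and of $X$, centered, and sub-Gaussian with parameter $\sigma\ge0$.
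\end{assumption}

We impose no bound on $\Sigma_{S^cS}\Sigma_{SS}^{-1}$ or $\Sigma_{SS}^{-1}$ in the $\ell_\infty$-operator norm. For a sufficiently large constant $c_0$, we work under the usual scaling
\begin{equation}
\label{EqnBase}
\nb\ge c_0k,\qquad \lambda\ge \frac{c_0\sigma}{\sqrt{\nb}},\qquad \bmin\ge c_0\lambda,\qquad R\ge2\|\bstar\|_q .
\end{equation}
The next statement is known in substance~\cite{ZhaZha12,Zha13,LohWai17}. Appendix~\ref{AppAux} gives a short proof under our assumptions.

\begin{proposition}
\label{PropFind}
Under Assumption~\ref{AsModel} and the scaling~\eqref{EqnBase}, with probability at least $1-c/p$, the vector $\bor$ is the unique global minimizer of~\eqref{EqnProg} and is computed by a polynomial-time algorithm.
\end{proposition}

Our lower bounds hold in the simplest instance of this model. In the \emph{reference model}, $X$ has i.i.d.\ $N(0,1)$ entries, $\epsilon\sim N(0,\sigma^2I_n)$, and $\bstar=b\one_S$ with $S=\{1,\dots,k\}$ and $b>0$.

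\subsection{Certifiers and the hardness assumption}

A \emph{certifier} receives $(X,y)$, the parameters of the program, and a candidate $\bhat$. It either accepts or abstains. It must be sound on \emph{every} input: if it accepts, then $\bhat$ is a global minimizer. An exact solver, stopped after a time limit, gives a certifier that accepts a feasible candidate when its objective value equals the optimum found.

As is customary in reductions to Gaussian problems, we ignore finite precision. Real arithmetic, Gaussian sampling, singular value decompositions and convex quadratic programs count as polynomial-time operations. In the lower bounds, algorithms may be randomized and may depend on the problem parameters.

\begin{assumption}[Planted biclique conjecture]
\label{AsBiclique}
Fix any $\delta\in(0,\frac12)$ and let $\kappa=\lfloor d^{1/2-\delta}\rfloor$. Under the null, $B$ is a uniformly random $d\times d^2$ sign matrix. Under the alternative, its entries in $K\times T$ are reset to $+1$, where $K$ and $T$ are uniformly random sets of $\kappa$ rows and $\kappa^2$ columns. For every polynomial-time test, the difference between the two acceptance probabilities tends to zero as $d\to\infty$.
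\end{assumption}

This is a special case of the bipartite planted clique conjecture~\cite{BreBre20}; see~\cite{FelEtal17} for statistical query lower bounds. It also follows from the hardness of detecting a planted $\kappa\times\kappa\times\kappa$ block of ones in a random $d\times d\times d$ sign tensor: flatten the tensor and permute the columns at random.

\subsection{The certificate}
\label{SecCert}

Let $\bhat$ be a least squares fit on a candidate set $S$ of size $k\ge1$, with residual $r:=y-X\bhat$. Define
\[
\widehat b:=\min_{j\in S}|\bhat_j|,\qquad \omega:=\|X^Tr/n\|_\infty,\qquad \widehat\sigma^2:=\|r\|_2^2/n .
\]
We replace RSC by two inequalities with different tolerances $0<\tau_1\le\tau_2$ and a common curvature $\alpha>0$:
\begin{equation}
\label{EqnTwo}
\alpha\|\Delta_S\|_2^2\le\Delta^T\Gam\Delta+\tau_1\|\Delta_{S^c}\|_1^2,
\qquad
\alpha\|\Delta_{S^c}\|_2^2\le\Delta^T\Gam\Delta+\tau_2\|\Delta_{S^c}\|_1^2,
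\qquad\forall\Delta\in\real^p .
\end{equation}
With $h_0:=\alpha/(4\tau_2)$, we also use three scalar conditions:
\begin{align}
&\|\bhat\|_q\le R,\qquad \widehat b\ge4\gamma\lambda,\qquad \alpha\widehat b^2\ge64\rb,\qquad 2\gamma\lambda\omega+4\omega^2/\alpha\le\rb/4; \tag{C1}\\
&h_0\ge2k\quad\text{or}\quad 18\,\tau_1R^2\max\big\{h_0^{1-2/q},\,(2k)^{1-2/q}\big\}\le\alpha\widehat b^2; \tag{C2}\\
&8\,\omega R\,h_0^{-1/q}\le\rb\quad\text{or}\quad 4\widehat\sigma^2\le\rb\,h_0. \tag{C3}
\end{align}

\begin{lemma}
\label{LemDet}
For arbitrary $(X,y)$, if~\eqref{EqnTwo} and {\rm(C1)--(C3)} hold, then $\bhat$ is the unique global minimizer of~\eqref{EqnProg}.
\end{lemma}

Given a candidate $\bhat$, our certifier sets $S=\supp(\bhat)$ and $k=|S|$. It runs the following steps for each $\alpha\in\{2^{-1},\dots,2^{-n}\}$, and accepts if all three succeed for some $\alpha$.
\begin{enumerate}
\item[(i)] Check that $X_S^Tr=0$ and $1\le k\le\nb$. Set $\tau_1:=\sqrt k/\nb$ and $\tau_2:=1/\sqrt{\nb}$.
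\item[(ii)] Use polynomially many steps of the ellipsoid method to look for symmetric matrices $W_1,W_2$, supported on $S^c\times S^c$, such that
\begin{equation}
\label{EqnLMI}
\Gam+W_1\succeq\alpha I_S,\quad\|W_1\|_{\max}\le\tau_1,\qquad
\Gam+W_2\succeq\alpha I_{S^c},\quad\|W_2\|_{\max}\le\tau_2 .
\end{equation}
\item[(iii)] Check (C1)--(C3).
\end{enumerate}
Since $\Delta^TW_i\Delta\le\tau_i\|\Delta_{S^c}\|_1^2$, the relations~\eqref{EqnLMI} imply~\eqref{EqnTwo}. The certifier is therefore sound by Lemma~\ref{LemDet}. It uses no knowledge of $\Sigma$, $M$ or $\sigma$.

\section{Main results and consequences}
\label{SecMain}

We state the upper bound and the two lower bounds, and then turn to specific programs.

\subsection{Main results}

The looseness of the side constraint is measured by
\[
A:=\frac{R}{k^{1/q}\bmin},
\]
which is at least $2$ under~\eqref{EqnBase}. With $\bar q:=\min\{q,2\}$, define
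\[
\Phi_q(k,A):=\min\Big\{k^2,\;A^{\frac{4\bar q}{\bar q+2}}\,k^{\frac{\bar q+4}{\bar q+2}}\Big\}.
\]
Thus $\Phi_1=\min\{k^2,A^{4/3}k^{5/3}\}$, and $\Phi_q=\min\{k^2,A^2k^{3/2}\}$ for $q\ge2$.

\begin{theorem}[Certification without incoherence]
\label{ThmUpper}
Suppose that Assumption~\ref{AsModel} and the scaling~\eqref{EqnBase} hold, and that
\begin{subequations}
\begin{align}
\label{EqnDesign}
\nb&\ge c_0\,\Phi_q(k,A),\qquad\text{and}\\
\label{EqnNoise}
\lambda^2&\ge\frac{c_0\sigma}{\sqrt{\nb}}\cdot\min\big\{\sigma,\;R\,\nb^{-1/(2q)}\big\}.
\end{align}
\end{subequations}
Then the certifier of Section~\ref{SecCert} accepts $\bor$ with probability at least $1-c/p$. Consequently, there is a polynomial-time algorithm that on every input either abstains or returns the global minimizer of~\eqref{EqnProg}, and that abstains with probability at most $c/p$ under these conditions.
\end{theorem}

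\paragraph{Remark:} The tolerance $\tau_2$ is the one obtained from the entries of $\Gam-\Sigma$. It controls competitors with up to about $\sqrt{\nb}$ new variables, which is the source of the usual requirement $\nb\succsim k^2$. Competitors with more new variables are controlled by $\tau_1$, which is smaller by the factor $\sqrt{k/\nb}$. Condition~\eqref{EqnDesign} stops them from replacing true variables, and condition~\eqref{EqnNoise} stops them from fitting the noise. The proof is in Appendix~\ref{AppUpper}.

\medskip
The next theorem shows that the exponent $3/2$ is needed for every $q$.

\begin{theorem}[Hardness below $k^{3/2}$]
\label{ThmBiclique}
Suppose Assumption~\ref{AsBiclique} holds, and fix $\eta\in(0,\frac12)$ and $q\in[1,\infty]$. Consider a sequence of reference models with $k\to\infty$ that satisfies~\eqref{EqnBase} and
\[
n\le k^{3/2-\eta},\qquad 3k^2\le p\le k^{O(1)},\qquad b=O(\lambda).
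\]
Then every polynomial-time certifier for~\eqref{EqnProg} accepts $\bor$ with probability tending to zero.
\end{theorem}

By Proposition~\ref{PropFind}, the claim that these certifiers fail to prove is true with probability tending to one. The theorem holds even if the certifier knows $\bstar$, $\sigma$ and the distribution of the design. Its proof is in Appendix~\ref{AppBiclique}.

The third theorem addresses the full form of conditions~\eqref{EqnDesign} and~\eqref{EqnNoise}. It uses no conjecture, but it concerns a restricted class of tests.

\begin{theorem}[Low-degree sharpness]
\label{ThmLowDeg}
Fix $\eta\in(0,1)$ and $q\in[1,\infty]$. Let $\PP$ be the law of $(X,y)$ in a sequence of reference models with $n\to\infty$ and $p\ge n^2$ that satisfies~\eqref{EqnBase}. Suppose that
\[
\text{\rm(a)}\quad n^{1+\eta}\le\Phi_q(k,A),\qquad\text{or}\qquad
\text{\rm(b)}\quad n^{\eta}\lambda^2\le\frac{\sigma}{\sqrt n}\cdot\min\big\{\sigma,\;R\,n^{-1/(2q)}\big\}.
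\]
Then there is a law $\QQ$ for $(X,y)$ with the following properties.
\begin{enumerate}
\item[\rm(i)] Under $\QQ$, the least squares fit on $S$ is a global minimizer of~\eqref{EqnProg} with probability $o(1)$.
\item[\rm(ii)] Uniformly over polynomials $f(X,y)$ of degree at most $n^{\eta/4}$,
\[
|\E_{\QQ}f-\E_{\PP}f|\le o(1)\cdot\sqrt{\operatorname{Var}_{\PP}f}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Remark:} By part (i), a certifier that succeeds under $\PP$ distinguishes $\PP$ from $\QQ$. By part (ii), no low-degree polynomial separates these laws. This is a standard form of evidence for hardness~\cite{BanKunWei20,DinEtal21}, but it is not a proof of hardness for all polynomial-time algorithms. When $p$ is polynomial in $n$, conditions (a) and (b) are the negations of~\eqref{EqnDesign} and~\eqref{EqnNoise}, up to logarithms and the factor $n^\eta$. The proof is in Appendix~\ref{AppLowDeg}.

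\subsection{SCAD and MCP with comparable coefficients}

If the signal-to-noise ratio is bounded below and $\lambda$ is of the order of the coefficients, then the noise condition~\eqref{EqnNoise} comes for free.

\begin{corollary}
\label{CorFlat}
Suppose Assumption~\ref{AsModel} holds, $R\ge2\|\bstar\|_q$, $A\le A_0$, $\bmin\ge\sigma/\sqrt k$, and $\lambda=\bmin/c_0$. Then the conclusions of Theorem~\ref{ThmUpper} hold as soon as
\[
n\ge C\,k^{\frac{\bar q+4}{\bar q+2}}\log p,
\]
where $C$ also depends on $A_0$. The exponent is $5/3$ for $q=1$ and $3/2$ for $q\ge2$.
\end{corollary}

The tuning matters here. With $q=1$ and the smallest admissible choice $\lambda\asymp\sigma/\sqrt{\nb}$, condition~\eqref{EqnNoise} forces $\nb\succsim(R/\lambda)^2\ge k^2$ when $\nb$ is large. Theorem~\ref{ThmLowDeg}(b) indicates that this cost is real. Choices of $\lambda$ and $q$ that give exactly the same estimator can therefore differ polynomially in the number of samples needed to certify it.

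\subsection{Best subset selection}

Consider the box-constrained formulation used by mixed integer solvers~\cite{BerEtal16}:
\begin{equation}
\label{EqnBSS}
\min\big\{\Loss(\beta):\;\|\beta\|_0\le k,\;\|\beta\|_\infty\le R\big\}.
\end{equation}

\begin{corollary}
\label{CorBSS}
Let $q=\infty$, so that $A=R/\bmin$.
\begin{enumerate}
\item[\rm(a)] There is a polynomial-time certifier for~\eqref{EqnBSS} that, under Assumption~\ref{AsModel}, accepts $\bor$ with probability at least $1-c/p$ whenever
\[
R\ge2\|\bstar\|_\infty,\qquad n\ge C\min\{k^2,A^2k^{3/2}\}\log p,\qquad \bmin\ge CA\sigma\sqrt{\frac{\log p}{n}}.
\]
\item[\rm(b)] Under the hypotheses of Theorem~\ref{ThmBiclique}, if also $b=O\big(\sigma\sqrt{\log p/n}\big)$, then every polynomial-time certifier for~\eqref{EqnBSS} accepts $\bor$ with probability tending to zero.
\end{enumerate}
\end{corollary}

For bounded $A$ and coefficients equal to a large multiple of $\sigma\sqrt{\log p/n}$, the two parts meet at $n=k^{3/2+o(1)}$. With $\sigma=0$ and bounded $A$, part (a) certifies the sparsest solution of a linear system within a box for sparsity up to order $(n/\log p)^{2/3}$. Both corollaries are proved in Appendix~\ref{AppCor}.

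\subsection{Computing the RSC constants}

For least squares, the RSC condition takes the form
\begin{equation}
\label{EqnRSC}
\Delta^T\Gam\Delta\ge\alpha\|\Delta\|_2^2-\tau\|\Delta\|_1^2\qquad\text{for all }\Delta\in\real^p,
\end{equation}
and it is useful for sparsity $k\precsim\alpha/\tau$. Under Assumption~\ref{AsModel} it holds with high probability with $\tau\asymp\log p/n$. A matrix inequality like~\eqref{EqnLMI}, with witness $\Sigma-\Gam$, certifies it with $\tau\asymp\sqrt{\log p/n}$. The exponent in this second tolerance is the best possible.

\begin{theorem}
\label{ThmRSC}
Suppose Assumption~\ref{AsBiclique} holds, and fix $\alpha,\eta>0$. Consider a polynomial-time algorithm that accepts only matrices satisfying~\eqref{EqnRSC} with $\tau=n^{-1/2-\eta}$. It accepts an $n\times n^2$ standard Gaussian matrix with probability tending to zero.
\end{theorem}

The proof is in Appendix~\ref{AppBiclique}. Combining this theorem with Corollary~\ref{CorFlat} gives a polynomial range of sample sizes in which global optimality can be certified but, under Assumption~\ref{AsBiclique}, the hypothesis normally used to prove it cannot.

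\section{Discussion}
\label{SecDisc}

We have given a polynomial-time certificate of global optimality for nonconvex sparse regression that needs no incoherence and can work with far fewer than $k^2$ samples. Its requirements are matched by a reduction from planted biclique when $q\ge2$, $A$ is bounded and $\lambda\asymp\bmin$, and by low-degree bounds in general.

Several questions remain. We have no reduction from a standard conjecture for the exponent $5/3$, for the dependence on $A$, or for the noise condition. The lower bounds use the slack $R\ge2\|\bstar\|_q$, and nearly tight constraints may behave differently. Our certificate shows that the global minimizer is unique, but it does not exclude other stationary points. Finally, the argument uses that the loss is a convex quadratic, so generalized linear models and corrupted covariates need new ideas.

\appendix

\section{Proof of Theorem~\ref{ThmUpper}}
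\label{AppUpper}

We give the main argument first and then prove the two lemmas on which it rests. For $\Delta\in\real^p$, we write $u:=\Delta_S$, $v:=\Delta_{S^c}$ and $\En:=\Delta^T\Gam\Delta=\|X\Delta\|_2^2/n$.

\subsection{Main part of proof}

\begin{lemma}
\label{LemWitness}
Suppose Assumption~\ref{AsModel} holds and $\nb\ge c_0k$. With probability at least $1-c/p$, there are symmetric matrices $U_1,U_2$ indexed by $S^c$ such that
\[
\|u\|_2^2\le C\En+v^TU_1v\quad\text{and}\quad\|v\|_2^2\le C\En+v^TU_2v\qquad\text{for all }\Delta\in\real^p,
\]
and $\|U_1\|_{\max}\le C\sqrt k/\nb$, $\|U_2\|_{\max}\le C/\sqrt{\nb}$. Here $C\ge1$ depends only on $M$.
\end{lemma}

Work on the intersection of this event with that of Lemma~\ref{LemStandard} in Appendix~\ref{AppAux}. Neither event depends on $\lambda$, $R$ or $q$. Let $\alpha$ be the power of two in $(\frac1{6C},\frac1{3C}]$; it lies on the grid when $c_0$ is large.

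Consider the matrix $\alpha U_i+\frac{\tau_i}{3}I+Y$, extended by zeros outside $S^c\times S^c$. It satisfies the $i$th pair of constraints in~\eqref{EqnLMI} for every symmetric $Y$ of Frobenius norm at most $\tau_i/3$. So each feasible set contains a ball of radius $\tau_i/3$ and lies in a ball of radius $p\tau_i$. The ellipsoid method finds a feasible point in polynomially many steps.

It remains to check (C1)--(C3) for $\bhat=\bor$. Lemma~\ref{LemStandard} and~\eqref{EqnBase} give
\begin{equation}
\label{EqnOracleGood}
\|\bor-\bstar\|_\infty\le\bmin/4,\qquad\omega\precsim\sigma/\sqrt{\nb},\qquad\widehat\sigma\precsim\sigma .
\end{equation}
Hence $\|\bor\|_q\le\frac54\|\bstar\|_q\le R$, $\widehat b\ge\frac34c_0\lambda$ and $\omega\precsim\lambda/c_0$. This gives (C1) for large $c_0$.

Next, $h_0=\alpha\sqrt{\nb}/4$. If $h_0\ge2k$, then (C2) holds. Otherwise $\nb<c_0k^2$, so~\eqref{EqnDesign} holds through the second term of $\Phi_q$. Since $R=Ak^{1/q}\bmin$,
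\[
\frac{\tau_1R^2\max\{h_0^{1-2/q},(2k)^{1-2/q}\}}{(\bmin)^2}\precsim
\begin{cases}
A^2k^{1/2+2/q}\,\nb^{-1/2-1/q},& q\le2,\\
A^2k^{3/2}\,\nb^{-1},& q\ge2.
\end{cases}
\]
In both cases the right side is at most $1/c_0$ by~\eqref{EqnDesign}, which gives (C2). Finally,
\[
\omega Rh_0^{-1/q}\precsim\frac{\sigma}{\sqrt{\nb}}\,R\,\nb^{-1/(2q)}\qquad\text{and}\qquad
\frac{\widehat\sigma^2}{h_0}\precsim\frac{\sigma^2}{\sqrt{\nb}},
\]
so~\eqref{EqnNoise} gives (C3). The certifier therefore accepts $\bor$. To obtain the solver, run the algorithm of Proposition~\ref{PropFind} and return a candidate only if the certifier accepts it. \qed

\subsection{Proof of Lemma~\ref{LemDet}}

Let $\beta=\bhat+\Delta$ be feasible, so that $v=\beta_{S^c}$ has $\|v\|_q\le R$. Put $\ell:=\gamma\lambda$ and
\[
h:=\sum_{j\notin S}\min\{1,|v_j|/\ell\}.
\]
At most $h$ entries of $v$ exceed $\ell$ in magnitude, and the other entries have $\ell_1$-norm at most $\ell h$. Therefore
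\begin{equation}
\label{EqnL1}
\|v\|_1\le\ell h+\sqrt h\,\|v\|_2\qquad\text{and}\qquad\|v\|_1\le\ell h+h^{1-1/q}R .
\end{equation}
Since $\widehat b\ge\ell$, the penalty of $\bhat$ is $k\rb$. Expanding the loss and using~\eqref{EqnSat} gives
\begin{equation}
\label{EqnExpand}
F(\beta)-F(\bhat)\ge\frac{\En}{2}+\rb h-T_1-T_2,\qquad
T_1:=\frac{r^TX\Delta}{n},\quad T_2:=\sum_{j\in S}\big(\rb-\rho_\lambda(\beta_j)\big).
\end{equation}
Because $X_S^Tr=0$, we have $T_1\le\min\{\omega\|v\|_1,\widehat\sigma\sqrt{\En}\}$. The $j$th term of $T_2$ is at most $\rb$, and it vanishes unless $|u_j|\ge\widehat b/2$. Hence $T_2\le\rb\min\{k,\,4\|u\|_2^2/\widehat b^2\}$. We claim that
\begin{equation}
\label{EqnClaim}
T_1\le\frac{\En}{4}+\frac{\rb h}{4}\qquad\text{and}\qquad T_2\le\frac{\En}{8}+\frac{\rb h}{2}.
\end{equation}
Given the claim, $F(\beta)-F(\bhat)\ge\En/8+\rb h/4$. If the right side is zero, then $v=0$ and $\En=0$, and~\eqref{EqnTwo} gives $u=0$. So it suffices to prove~\eqref{EqnClaim}.

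\paragraph{Case $h\le h_0$:} Here $\tau_2h\le\alpha/4$. The second inequality in~\eqref{EqnTwo} and the first in~\eqref{EqnL1} give
\[
\alpha\|v\|_2^2\le\En+2\tau_2h\big(\ell^2h+\|v\|_2^2\big)\le\En+\frac\alpha2\big(\ell^2h+\|v\|_2^2\big).
\]
Thus $\|v\|_2^2\le2\En/\alpha+\ell^2h$, and so $\|v\|_1^2\le4h(\ell^2h+\En/\alpha)$. By (C1),
\[
T_1\le2\omega\ell h+2\omega\sqrt{h\En/\alpha}\le\frac{\En}{4}+\Big(2\omega\ell+\frac{4\omega^2}{\alpha}\Big)h\le\frac{\En}{4}+\frac{\rb h}{4}.
\]
Since $\tau_1\le\tau_2$, we also have $\tau_1\|v\|_1^2\le\alpha\ell^2h+\En$. The first inequality in~\eqref{EqnTwo} then gives $\|u\|_2^2\le2\En/\alpha+\ell^2h$. By (C1) again,
\[
T_2\le\frac{8\rb}{\alpha\widehat b^2}\,\En+\frac{4\ell^2}{\widehat b^2}\,\rb h\le\frac{\En}{8}+\frac{\rb h}{4}.
\]

\paragraph{Case $h>h_0$:} Under the first alternative in (C3), the second inequality in~\eqref{EqnL1} gives $T_1\le(\omega\ell+\omega Rh_0^{-1/q})h\le\rb h/4$. Under the second alternative, $T_1\le\En/4+\widehat\sigma^2\le\En/4+\rb h/4$.

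If $h\ge2k$, then $T_2\le\rb k\le\rb h/2$. Otherwise $h_0<h<2k$, so the second alternative in (C2) holds. From $R\ge\|\bhat\|_q\ge k^{1/q}\widehat b$ and $\ell\le\widehat b/4$ we get $\ell h^{1/q}\le R/2$. Hence $\|v\|_1\le\frac32h^{1-1/q}R$, and
\[
\tau_1\|v\|_1^2\le\tfrac94\,\tau_1R^2h^{1-2/q}\cdot h\le\alpha\widehat b^2h/8 .
\]
The first inequality in~\eqref{EqnTwo} now yields
\[
T_2\le\frac{4\rb}{\alpha\widehat b^2}\Big(\En+\frac{\alpha\widehat b^2h}{8}\Big)\le\frac{\En}{16}+\frac{\rb h}{2}.
\]
This proves~\eqref{EqnClaim}. \qed

\subsection{Proof of Lemma~\ref{LemWitness}}

Let $z_i:=(\Sigma^{-1}x_i)_S\in\real^k$, and let $Z\in\real^{n\times k}$ have rows $z_i$. These vectors are sub-Gaussian, with $\E[z_ix_{i,S}^T]=I$ and $\E[x_{ij}z_i]=0$ for $j\notin S$. Put $V:=Z^TX_{S^c}/n$. We separate the terms of $V^TV$ that use the same sample twice:
\begin{equation}
\label{EqnSplit}
\|Vv\|_2^2=\frac1{n^2}\sum_{i=1}^n\|z_i\|_2^2\,\ip{x_{i,S^c}}{v}^2+v^TUv,\qquad
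U_{jl}:=\frac1{n^2}\sum_{i\ne i'}\ip{x_{ij}z_i}{x_{i'l}z_{i'}} .
\end{equation}
The first part has entries as large as $k/n$, but it can be absorbed into $\En$ and $\|u\|_2^2$. Only the symmetric matrix $U$ must be bounded entrywise.

\paragraph{Entries of $U$:} Fix $j,l\notin S$ and let $s:=3\log p$, so that $2\le s\le n$. For $J\subseteq\{1,\dots,n\}$, put
\[
\xi_J:=\sum_{i\in J}x_{ij}z_i,\qquad\xi'_J:=\sum_{i\notin J}x_{il}z_i .
\]
These two vectors are independent, and $U_{jl}$ is the average of $4n^{-2}\ip{\xi_J}{\xi'_J}$ over all sets $J$. For a fixed unit vector $a$, each of $\ip{\xi_J}{a}$ and $\ip{\xi'_J}{a}$ is a sum of at most $n$ independent centered sub-exponential variables. By Bernstein's inequality, its $L^s$-norm is $\precsim\sqrt{ns}+s\precsim\sqrt{ns}$. Applying this to the $k$ coordinates of $\xi'_J$, and using the triangle inequality in $L^{s/2}$, shows that $\|\xi'_J\|_2$ has $L^s$-norm $\precsim\sqrt{kns}$. Conditioning on $\xi'_J$ then gives
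\[
\big\|\ip{\xi_J}{\xi'_J}\big\|_{L^s}\precsim\sqrt{ns}\cdot\sqrt{kns}.
\]
Hence $\|U_{jl}\|_{L^s}\precsim\sqrt k\,s/n$. By Markov's inequality, $|U_{jl}|\le e\|U_{jl}\|_{L^s}$ except with probability $p^{-3}$. A union bound gives $\|U\|_{\max}\precsim\sqrt k/\nb$ with probability at least $1-1/p$.

\paragraph{Curvature on $S$:} Work also on the event of Lemma~\ref{LemStandard}, with its constant $C_0$. From
\[
\frac{Z^TX\Delta}{n}=\frac{Z^TX_S}{n}\,u+Vv
\]
we get $\frac12\|u\|_2\le C_0\sqrt{\En}+\|Vv\|_2$. Moreover, $X_{S^c}v=X\Delta-X_Su$ gives
\begin{equation}
\label{EqnXv}
\|X_{S^c}v\|_2^2/n\le2\En+2C_0^2\|u\|_2^2 .
\end{equation}
Let $\zeta:=\max_i\|z_i\|_2^2/n$. Combining these bounds with~\eqref{EqnSplit},
\[
\|u\|_2^2\le8C_0^2\En+16\zeta\big(\En+C_0^2\|u\|_2^2\big)+8v^TUv .
\]
We have $\zeta\le C_0(k+\log(np))/n$, so $16\zeta C_0^2\le\frac12$ when $c_0$ is large. Rearranging gives $\|u\|_2^2\le C_1\En+16v^TUv$, which is the first claim with $U_1:=16U$.

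\paragraph{Curvature off $S$:} By~\eqref{EqnXv} and the bound just proved,
\[
\frac{\|v\|_2^2}{M}\le v^T\Sigma_{S^cS^c}v
\le2\En+2C_0^2\big(C_1\En+v^TU_1v\big)+v^T(\Sigma-\Gam)_{S^cS^c}v .
\]
Take $U_2:=M\big(2C_0^2U_1+(\Sigma-\Gam)_{S^cS^c}\big)$. Since $k\le\nb$, we have $\|U_2\|_{\max}\precsim1/\sqrt{\nb}$. \qed

\section{Proofs of Theorems~\ref{ThmBiclique} and~\ref{ThmRSC}}
\label{AppBiclique}

Both proofs use one embedding, which turns a planted biclique into an approximate linear dependence among the columns of the design.

\subsection{Embedding a biclique}

Let $\mu_0:=\sqrt{2/\pi}$, and let $B$, $K$, $T$ and $\kappa$ be as in Assumption~\ref{AsBiclique}.

\begin{lemma}
\label{LemEmbed}
Suppose that $d=o(n)$, $n=o(\kappa^3)$ and $d+d^2\le p\le d^{O(1)}$, and let $H$ be a given $d\times d$ orthogonal matrix. From $B$ one can generate in polynomial time a matrix $X=[X_1,X_2,X_3]$ with $n$ rows and with $d$, $d^2$ and $p-d-d^2$ columns in its three blocks, such that:
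\begin{enumerate}
\item[\rm(a)] Under the null, $X$ is standard Gaussian.
\item[\rm(b)] Under the alternative, $X_1$ and $X_3$ are standard Gaussian, $X_3$ is independent of $(X_1,X_2,K,T)$, and
\[
\frac{\|X\Delta^\circ\|_2^2}{n}=o_P(\kappa)\qquad\text{for}\qquad
\Delta^\circ:=\Big(-H\one_K,\;\frac{\sqrt n}{\mu_0\kappa^2}\,\one_T,\;0\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Draw independent standard Gaussian matrices $X_1$, $X_3$, $G'\in\real^{n\times d^2}$ and $(g_{ij})\in\real^{d\times d^2}$. Set $G_{ij}:=B_{ij}|g_{ij}|$. Write $X_1=\sqrt n\,OP$, where $P:=(X_1^TX_1/n)^{1/2}$ and $O$ has orthonormal columns. Define
\[
X_2:=OHG+(I_n-OO^T)G'.
\]
Under the null, $G$ is standard Gaussian. Given $X_1$, the columns of $X_2$ are then independent $N(0,I_n)$ vectors, which proves (a).

Under the alternative, condition on $(K,T,X_1)$. The entries of $G$ are independent with variance at most one. Their mean is $\mu_0$ on $K\times T$ and zero elsewhere. Hence $X_2\one_T=\mu_0\kappa^2OH\one_K+\xi$, where $\E\|\xi\|_2^2\le\kappa^2n$. It follows that
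\[
\frac{X\Delta^\circ}{\sqrt n}=O(I-P)H\one_K+\frac{\xi}{\mu_0\kappa^2}.
\]
Since $d=o(n)$, we have $\op{I-P}=o_P(1)$. The squared norm of the right side is therefore $o_P(\kappa)+O_P(n/\kappa^2)=o_P(\kappa)$.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmBiclique}}
\label{AppBicliqueMain}

Use Assumption~\ref{AsBiclique} with $d=k$ and $\delta=\eta/6$. Then $k=o(n)$ by~\eqref{EqnBase}, and $n=o(\kappa^3)$. Choose a power of two $L$ such that $h:=\kappa L$ satisfies
\[
\frac{k}{2\sqrt{\log k}}<h\le\frac{k}{\sqrt{\log k}}.
\]
Let $H$ be block diagonal, with $\lfloor k/L\rfloor$ copies of the $L\times L$ Sylvester--Hadamard matrix divided by $\sqrt L$, and the identity on the leftover indices. In each Hadamard block, every column except the first has equally many positive and negative entries.

Given $B$, generate $X$ by Lemma~\ref{LemEmbed}, draw an independent $\epsilon\sim N(0,\sigma^2I_n)$, and set $y=bX\one_S+\epsilon$. Run the certifier on $\bor$. Under the null, the data follow the reference model. We show that under the alternative, $\bor$ is not a global minimizer with probability tending to one. A sound certifier then accepts with probability $o(1)$ under the alternative, and hence also under the null by Assumption~\ref{AsBiclique}.

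\paragraph{The competitor:} Call $i\in K$ \emph{good} if it lies in a Hadamard block, is not the first index of that block, and is the only element of $K$ there. Each element of $K$ fails to be good with probability $O(L/k+1/L+h/k)=o(1)$. So the set $K_0$ of good elements satisfies $|K\setminus K_0|=o_P(\kappa)$. Define
\[
\Delta:=b\sqrt L\,\Big(-H\one_{K_0},\;\frac{\sqrt n}{\mu_0\kappa^2}\,\one_T,\;0\Big),\qquad\beta':=\bstar+\Delta .
\]
On each block that meets $K_0$, half of the entries of $\beta'$ equal $0$ and half equal $2b$. Its other entries in $S$ equal $b$. Its entries in $T$ equal
\[
\frac{b\sqrt{nL}}{\mu_0\kappa^2}=O\big(bk^{-\eta/2+5\delta/2}\big)=o(b).
\]
Since $|T|=\kappa^2=o(h)$, we obtain
\begin{equation}
\label{EqnCount}
\|\beta'\|_0=k-h/2+o_P(h),\qquad\|\beta'\|_\infty\le2b .
\end{equation}
With probability tending to one, $\|\beta'\|_q\le2bk^{1/q}\le R$, so $\beta'$ is feasible.

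\paragraph{Its objective value:} The vector $\Delta-b\sqrt L\,\Delta^\circ$ is supported on $S$ and has squared norm $b^2L|K\setminus K_0|=o_P(b^2h)$. Since $\op{X_1}=O_P(\sqrt n)$, Lemma~\ref{LemEmbed} gives $\|X\Delta\|_2^2/n=o_P(b^2h)$. The noise is independent of $(X,\Delta)$, so
\[
\epsilon^TX\Delta/n=O_P(\sigma\|X\Delta\|_2/n)=o_P(b^2h).
\]
Thus $\Loss(\beta')-\Loss(\bstar)=o_P(b^2h)$. Also, $\Loss(\bstar)-\Loss(\bor)=O_P(\sigma^2k/n)$, and $\sigma^2k/n\le b^2k/\log p=o(b^2h)$. Therefore
\begin{equation}
\label{EqnLossClose}
\Loss(\beta')-\Loss(\bor)=o_P(b^2h).
\end{equation}
The pair $(X_S,\epsilon)$ has the same law as in the reference model. So with probability tending to one, the first bound in~\eqref{EqnOracleGood} holds and the penalty of $\bor$ equals $k\rb$. The penalty of $\beta'$ is at most $\rb\|\beta'\|_0$. Since $b=O(\lambda)$, equations~\eqref{EqnCount} and~\eqref{EqnLossClose} give
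\[
F(\beta')-F(\bor)\le-\gamma_0\lambda^2h/2+o_P(\lambda^2h),
\]
which is negative with probability tending to one. \qed

\subsection{Proof of Theorem~\ref{ThmRSC}}

Apply Lemma~\ref{LemEmbed} with $d=\lfloor n/\log n\rfloor$, $\delta=\min\{\eta/2,1/10\}$, $p=n^2$ and $H=I$. Under the alternative, $\|\Delta^\circ\|_2^2\ge\kappa$ and $\|\Delta^\circ\|_1=\kappa+\sqrt n/\mu_0\le3\sqrt n$. At $\Delta^\circ$, the right side of~\eqref{EqnRSC} is therefore at least $\alpha\kappa-9n^{1/2-\eta}=(\alpha-o(1))\kappa$, while the left side is $o_P(\kappa)$. So the algorithm accepts with probability $o(1)$ under the alternative. By Assumption~\ref{AsBiclique}, the same holds under the null, where $X$ is standard Gaussian. \qed

\section{Proof of Theorem~\ref{ThmLowDeg}}
\label{AppLowDeg}

We define one family of planted laws, choose its parameters in each of the two cases, and then bound its low-degree part. Throughout, $\nu:=\eta/3$ and $n$ is large.

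\subsection{The planted law}

Write $\epsilon=\sigma g$, and let $\Xi:=[X,g]\in\real^{n\times(p+1)}$. Under $\PP$ this matrix is standard Gaussian, and $(X,y)$ is a fixed linear function of it. Vectors in $\real^p$ are padded with a zero when needed.

Let $v$ have $m$ nonzero entries at uniformly random positions in $S^c$, with independent random signs and magnitude $t:=Rm^{-1/q}/4$. Thus $\|v\|_q=R/4$. Put $\bar v:=v/\|v\|_2$ and $\delta:=\min\{1,\lambda/(n\|v\|_2)\}$. Let $a$ be a unit vector supported on $S\cup\{p+1\}$, and let $\theta>0$ be deterministic. The objects $a$, $v$ and $\Xi$ are independent. Define
\[
\Xi':=\Xi-\big((1-\delta)\,\Xi\bar v+\theta\,\Xi a\big)\bar v^T=:[X',g],
\]
and let $\QQ$ be the law of $(X',\,X'\bstar+\sigma g)$.

Only columns in $S^c$ have changed. So $X_S$, $y$, $\bor$ and the residual $r$ are the same as under $\PP$. In particular, with probability tending to one, $e:=\bor-\bstar$ satisfies $\|e\|_\infty\le b/4$ and the penalty of $\bor$ is $k\rb$. By construction,
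\begin{equation}
\label{EqnRelation}
X'v=-\theta\|v\|_2\,\Xi a+w,\qquad\text{where }w:=\delta\|v\|_2\,\Xi\bar v\text{ has }\|w\|_2=O_P(\lambda/\sqrt n).
\end{equation}
We will choose $(m,a,\theta)$ so that
\begin{equation}
\label{EqnQuiet}
n^{1/2+\nu}\le m\le n/2,\qquad\theta^2\le24,\qquad\frac{n\theta^2}{m\sqrt{k'}}\precsim n^{-2\nu},
\end{equation}
where $k':=k$ in case (a) and $k':=1$ in case (b).

\subsection{Proof of part (i)}

\paragraph{Case (a):} Here $k\ge n^{1/2+\eta/2}$. Take $m=\lceil n^{1/2+\nu}\rceil$ if $q\le2$, and $m=\lfloor k/48\rfloor$ if $q>2$. In both cases $n^{1/2+\nu}\le m\le k/48$. Let $u$ have entries $\pm b$, with independent random signs, on a uniformly random set $J\subset S$ of size $6m$. Set $a:=u/\|u\|_2$ and $\theta:=\|u\|_2/\|v\|_2$. Then
\[
\theta^2=\frac{96}{A^2}\Big(\frac mk\Big)^{2/q}\le24,\qquad
\frac{n\theta^2}{m\sqrt k}=\frac{96\,n\,m^{2/q-1}}{A^2k^{1/2+2/q}} .
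\]
For $q\le2$, hypothesis (a) gives $A^2k^{1/2+2/q}\ge n^{1/2+1/q+\eta}$, so the last ratio is $\precsim n^{\nu-\eta}=n^{-2\nu}$. For $q>2$, it is $\precsim n/(A^2k^{3/2})\le n^{-\eta}$. This proves~\eqref{EqnQuiet}.

Let $e_J$ agree with $e$ on $J$ and vanish elsewhere, and put $\beta':=\bor+u+v-e_J$. Its entries lie in $\{0,2b\}$ on $J$ and are at most $5b/4$ in magnitude on $S\setminus J$. For $q<\infty$, the bound $R^q\ge k(2b)^q$ gives
\[
\|\beta'\|_q^q\le R^q\Big(\frac{6m}{k}+\Big(\frac58\Big)^q+\frac1{4^q}\Big)\le R^q .
\]
For $q=\infty$ feasibility is immediate. With probability tending to one, at least $2m$ entries of $u$ are negative, and then $\|\beta'\|_0\le k-m$.

By~\eqref{EqnRelation}, $X'(u+v)=w$. The residual of $\beta'$ is therefore $r-w+Xe_J$, and $r$ is orthogonal to $Xe_J$. We have $\|Xe_J\|_2^2/n=O_P(m\sigma^2/n)=o_P(m\lambda^2)$, since $J$ is independent of $(X_S,\epsilon)$ and $\sigma^2/n\le\lambda^2/\log p$. We also have $\|r\|_2\|w\|_2/n=O_P(\sigma\lambda/n)=o_P(\lambda^2)$. Hence
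\[
F(\beta')-F(\bor)\le-m\rb+o_P(m\lambda^2),
\]
which is negative with probability tending to one.

\paragraph{Case (b):} Here $\sigma>0$. Take $m=\lceil n^{1/2+\nu}\rceil$, and let $a$ be the negative of the last coordinate vector. Set
\[
\zeta:=\frac{m\lambda^2n^\nu}{\sigma^2},\qquad\theta:=\frac{\zeta\sigma}{\|v\|_2}.
\]
The first term of the minimum in (b) gives $\zeta\le2n^{2\nu-\eta}\to0$. The second term, together with $t\ge Rn^{-1/(2q)-\nu}/8$, gives $\lambda^2\le8\sigma tn^{\nu-\eta-1/2}$. Thus
\[
\frac{n\theta^2}{m}=\frac{n^{1+2\nu}\lambda^4}{\sigma^2t^2}\le64n^{4\nu-2\eta}=64n^{-2\nu},
\]
and~\eqref{EqnQuiet} follows.

The vector $\beta':=\bor+v$ is feasible, because $\|\beta'\|_q\le\frac58R+\frac14R$. By~\eqref{EqnRelation}, its residual is $r-\zeta\epsilon-w$. We have $r^T\epsilon=\|r\|_2^2$, and with probability tending to one, $\|r\|_2^2\ge n\sigma^2/2$ and $\|\epsilon\|_2^2\le2n\sigma^2$. Therefore
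\[
F(\beta')-F(\bor)\le-\frac{\zeta\sigma^2}{2}+\zeta^2\sigma^2+o_P(\lambda^2)+m\rb .
\]
Since $\zeta\sigma^2=m\lambda^2n^\nu$ and $\zeta\to0$, this is negative with probability tending to one.

\subsection{Proof of part (ii)}

Given $(a,v)$, the rows of $\Xi'$ are i.i.d.\ $N(0,I+B)$, where now
\[
B:=[a,\bar v]\,N\,[a,\bar v]^T,\qquad N:=\begin{pmatrix}0&-\theta\\-\theta&\theta^2+\delta^2-1\end{pmatrix}.
\]
Let $\widetilde B$ be built from an independent copy $(\widetilde a,\widetilde v)$ of $(a,\bar v)$. Let $c_j(B,\widetilde B)$ be the coefficient of $z^j$ in the power series of $\det(I-zB\widetilde B)^{-n/2}$. We claim that every polynomial $f$ of degree at most $D$ satisfies
\begin{equation}
\label{EqnAdv}
(\E_{\QQ}f-\E_{\PP}f)^2\le\operatorname{Var}_{\PP}(f)\cdot\sum_{1\le j\le D/2}\E\,c_j(B,\widetilde B).
\end{equation}
To see this, view $f$ as a polynomial in $\Xi$ and expand it in orthonormal Hermite polynomials $\psi$. By the Cauchy--Schwarz inequality, the left side is at most $\operatorname{Var}_{\PP}(f)\sum_{1\le\deg\psi\le D}(\E_{\QQ}\psi)^2$. Write $\E_B$ for expectation under i.i.d.\ $N(0,I+B)$ rows, so that $(\E_{\QQ}\psi)^2=\E[\E_B\psi\cdot\E_{\widetilde B}\psi]$. For one row $x$, the Hermite generating function has mean $\E_B\exp(\ip{s}{x}-\|s\|_2^2/2)=\exp(s^TBs/2)$. So $\E_B\psi$ vanishes when $\deg\psi$ is odd, and it is a homogeneous polynomial of degree $j$ in $B$ when $\deg\psi=2j$. For small $B$ and $\widetilde B$, the sum $\sum_\psi\E_B\psi\cdot\E_{\widetilde B}\psi$ is the inner product of the two likelihood ratios. A Gaussian integral evaluates it as $\det(I-B\widetilde B)^{-n/2}$. Matching degrees gives
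\[
\sum_{\deg\psi=2j}\E_B\psi\cdot\E_{\widetilde B}\psi=c_j(B,\widetilde B).
\]
This polynomial identity extends to all $B$ and $\widetilde B$, which proves~\eqref{EqnAdv}.

Let $o_1:=\ip{a}{\widetilde a}$ and $o_2:=\ip{\bar v}{\widetilde v}$. The cross inner products vanish because the supports are disjoint. So the nonzero eigenvalues of $B\widetilde B$ are the squares of the nonzero eigenvalues of $N\operatorname{diag}(o_1,o_2)$. That $2\times2$ matrix has trace $(\theta^2+\delta^2-1)o_2$ and determinant $-\theta^2o_1o_2$. Since $\theta^2\le24$, the matrix $B\widetilde B$ has at most two nonzero eigenvalues, each of modulus at most
\[
\Lambda:=C\big(o_2^2+\theta^2|o_1o_2|\big).
\]
Comparison with the series of $(1-z\Lambda)^{-n}$ gives $|c_j|\le\binom{n+j-1}{j}\Lambda^j\le(n\Lambda)^j$.

We now apply Lemma~\ref{LemOverlap} in Appendix~\ref{AppAux}. Since $p-k\ge m^2$, it gives $\|o_2\|_{L^{2j}}\le2j/m$. In case (a), since $6m\ge\sqrt k$, it gives $\|o_1\|_{L^{2j}}\le2j/\sqrt{k'}$. The same bound is trivial in case (b). By~\eqref{EqnQuiet},
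\[
\|n\Lambda\|_{L^j}\precsim j^2\Big(\frac{n}{m^2}+\frac{n\theta^2}{m\sqrt{k'}}\Big)\precsim j^2n^{-2\nu}.
\]
For $D=n^{\eta/4}$, the sum in~\eqref{EqnAdv} is at most $\sum_{j\ge1}(C'n^{-\eta/6})^j=o(1)$. \qed

\section{Proofs of corollaries in Section~\ref{SecMain}}
\label{AppCor}

\subsection{Proof of Corollary~\ref{CorFlat}}

Conditions~\eqref{EqnBase} and~\eqref{EqnDesign} hold for large $C$, since $\sigma\le\sqrt k\,\bmin$. Substituting $R=Ak^{1/q}\bmin$ shows that~\eqref{EqnNoise} holds if $\nb^{1/2+1/(2q)}\ge c_0^3A_0k^{1/2+1/q}$. This asks for $\nb$ to exceed a constant multiple of $k^{1+1/(q+1)}$. That exponent is at most $3/2$, which is at most $(\bar q+4)/(\bar q+2)$. \qed

\subsection{Proof of Corollary~\ref{CorBSS}}

\paragraph{Part (a):} Check that $\|\bhat\|_0=k$, and run the certifier of Section~\ref{SecCert} with the $\ell_0$-penalty and $\lambda:=4\widehat b/(5c_0)$. If it accepts, then every $\beta$ feasible for~\eqref{EqnBSS} satisfies
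\[
\Loss(\beta)+\lambda^2k\ge F(\beta)\ge F(\bhat)=\Loss(\bhat)+\lambda^2k,
\]
so the procedure is sound. The event used in Appendix~\ref{AppUpper} does not depend on $\lambda$. On that event, $\widehat b/\bmin\in[\frac34,\frac54]$, and hence $c_0\lambda/\bmin\in[\frac35,1]$. For large $C$, the hypotheses then imply~\eqref{EqnBase}, \eqref{EqnDesign} and~\eqref{EqnNoise}.

\paragraph{Part (b):} Use the reduction and the vector $\beta'$ of Appendix~\ref{AppBicliqueMain}. By~\eqref{EqnCount}, about $h/2$ further variables may be added to $\beta'$, and we use some of them to fit the noise. All statements below hold with probability tending to one under the alternative.

The residual $r':=y-X\beta'$ satisfies $\|r'\|_2^2=(1+o_P(1))n\sigma^2$, since $b^2h=o(\sigma^2)$. It is independent of $X_3$, which has at least $k^2$ columns. The inner products of these columns with $r'/\|r'\|_2$ are i.i.d.\ $N(0,1)$, so more than $k$ of them lie in $[\sqrt{\log k},2\sqrt{\log k}]$. Let $J$ consist of the first $\lfloor h/4\rfloor$ such columns. Their components orthogonal to $r'$ remain independent standard Gaussians. Since $h\log k=o(n)$,
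\[
\ip{r'}{X\one_J}\ge\|r'\|_2\,|J|\sqrt{\log k},\qquad
\|X\one_J\|_2^2\le2n|J|+4|J|^2\log k\le3n|J| .
\]
Put $\beta'':=\beta'+\frac\sigma4\sqrt{\log k/n}\,\one_J$. It has at most $k$ nonzero entries, each at most $2b$, so it is feasible. Moreover,
\[
\Loss(\beta'')-\Loss(\beta')\le-\Big(\frac14-\frac3{32}-o_P(1)\Big)\frac{|J|\sigma^2\log k}{n}.
\]
Because $b^2=O(\sigma^2\log k/n)$, this decrease is at least a constant multiple of $b^2h$. By~\eqref{EqnLossClose}, $\Loss(\beta'')<\Loss(\bor)$. We conclude as in Theorem~\ref{ThmBiclique}. \qed

\section{Some auxiliary results}
\label{AppAux}

\subsection{Standard concentration bounds}

\begin{lemma}
\label{LemStandard}
Suppose Assumption~\ref{AsModel} holds and $\nb\ge c_0k$. Let $Z$ have rows $z_i=(\Sigma^{-1}x_i)_S$. There is a constant $C_0\ge1$, depending only on $M$, such that with probability at least $1-c/p$:
\begin{enumerate}
\item[\rm(a)] $\op{X_S},\op{Z}\le C_0\sqrt n$, \ $\op{Z^TX_S/n-I}\le\frac12$, \ and $\Gam_{SS}\succeq I/(2M)$;
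\item[\rm(b)] $\max_i\|z_i\|_2^2\le C_0(k+\log(np))$ and $\|\Gam-\Sigma\|_{\max}\le C_0/\sqrt{\nb}$;
\item[\rm(c)] for $\bhat=\bor$, we have $\|\bor-\bstar\|_\infty\le C_0\sigma/\sqrt{\nb}$, \ $\omega\le C_0\sigma/\sqrt{\nb}$, \ and $\widehat\sigma\le C_0\sigma$;
\item[\rm(d)] $\Delta^T\Gam\Delta\ge\|\Delta\|_2^2/(2M)-C_0\|\Delta\|_1^2/\nb$ for all $\Delta\in\real^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from sub-Gaussian and Bernstein tail bounds, a net of the sphere in $\real^k$, and union bounds~\cite[Chapters 2 and 4]{Ver18}. For (c), condition on a design satisfying (a) and (b). Each coordinate of $\bor-\bstar$ and of $X^Tr/n$ is a linear form in $\epsilon$ whose coefficient vector has norm $\precsim1/\sqrt n$, so a union bound applies. Also, $\|r\|_2\le\|\epsilon\|_2\precsim\sigma\sqrt n$. Part (d) is the lower restricted eigenvalue bound for sub-Gaussian designs~\cite[Lemma 1, with no covariate noise]{LohWai12}, which fails with probability at most $c_1e^{-c_2n}$.
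\end{proof}

\subsection{Proof of Proposition~\ref{PropFind}}

Work on the event of Lemma~\ref{LemStandard}. Since $\|\Delta\|_1^2\le2k\|\Delta_S\|_2^2+2\|\Delta_{S^c}\|_1^2$, part (d) gives~\eqref{EqnTwo} with $\alpha=1/(4M)$ and $\tau_1=\tau_2=2C_0/\nb$. Then $h_0\asymp\nb$, so~\eqref{EqnBase} implies (C1), $h_0\ge2k$ and $4\widehat\sigma^2\le\rb h_0$. By Lemma~\ref{LemDet}, $\bor$ is the unique global minimizer.

To compute it, we use the multi-stage relaxation of Zhang~\cite{Zha13} with a threshold $\vartheta\in[16M\lambda,32M\lambda]$. Start from $G_0=\emptyset$ and iterate
\[
\beta^t\in\arg\min_\beta\Big\{\Loss(\beta)+\lambda\sum_{j\notin G_t}|\beta_j|\Big\},\qquad
G_{t+1}:=\{j:|\beta^t_j|>\vartheta\}.
\]
Let $D_t$ be the symmetric difference of $G_t$ and $S$. Suppose $|D_t|\le k$, as is true for $t=0$, and put $\Delta=\beta^t-\bor$. Comparing $\beta^t$ with $\bor$, and using $\omega\le\lambda/2$ and $X_S^Tr=0$, gives
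\[
\tfrac12\Delta^T\Gam\Delta+\tfrac\lambda2\|\Delta_{(S\cup G_t)^c}\|_1\le\lambda\|\Delta_{D_t}\|_1\le\lambda\sqrt{|D_t|}\,\|\Delta\|_2 .
\]
Hence $\|\Delta\|_1\le4\sqrt k\|\Delta\|_2$. Part (d) now gives $\Delta^T\Gam\Delta\ge\|\Delta\|_2^2/(4M)$, so $\|\Delta\|_2\le8M\lambda\sqrt{|D_t|}$. Since $\widehat b\ge2\vartheta$, every $j\in D_{t+1}$ has $|\Delta_j|\ge\vartheta$. Therefore $|D_{t+1}|\le|D_t|/4$. After $\lceil\log p\rceil$ rounds we have $G_t=S$, and least squares on $G_t$ returns $\bor$. If $M$ is unknown, try $\vartheta=2^i\lambda$ for $i=1,\dots,n$ and keep the feasible output with the smallest value of $F$. \qed

\subsection{Overlaps of sparse sign vectors}

\begin{lemma}
\label{LemOverlap}
Let $a,\widetilde a\in\real^d$ be independent. Suppose each has $s$ entries $\pm s^{-1/2}$, at uniformly random positions and with independent random signs, and zeros elsewhere. Then for every integer $j\ge1$,
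\[
\|\ip{a}{\widetilde a}\|_{L^{2j}}\le2j\max\{d^{-1/2},s^{-1}\}.
\]
\end{lemma}

\begin{proof}
Let $Y$ be the size of the intersection of the supports, and put $\mu=s^2/d$. Given $Y$, the variable $s\ip{a}{\widetilde a}$ is a sum of $Y$ independent signs, so its moment of order $2j$ is at most $(2jY)^j$. The $i$th factorial moment of the hypergeometric variable $Y$ is at most $\mu^i$. Hence $\E Y^j$ is at most the $j$th moment of a Poisson variable with mean $\mu$, which is at most $(\mu+j)^j$. Thus $\|\ip{a}{\widetilde a}\|_{L^{2j}}^2\le2j(1/d+j/s^2)$, and the claim follows.
\end{proof}

\end{document}
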